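# DISTRIBUTED ZEROTH-ORDER OPTIMIZATION: THE MINIMAX CONVERGENCE RATE OF EVERY TIME-VARYING NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that hold private convex costs, and can only evaluate them, must communicate in order to minimize their sum. Existing analyses compare distributed and centralized rates under sufficient conditions such as uniform joint connectivity. We determine the minimax rate itself, for every sequence of directed graphs and at every agent. The result is tight up to logarithmic factors in the horizon $T$, with the dimension $d$ and the number of agents $N$ fixed. It covers noisy one-point oracles on Lipschitz, smooth and strongly convex classes, and noisy two-point oracles on strongly convex classes. The rate is given by an explicit recursion along the time-respecting paths of the network. An algorithm that does not know the network attains it, and the lower bound allows fully adaptive agents and unlimited messages. Consequently, the best one-point error obtainable with $M$ messages is $\tilde\Theta\big(T^{-\frac12(1-(d/(d+4))^{\lfloor M/(N-1)\rfloor})}\big)$. We also obtain a necessary and sufficient connectivity condition for matching the centralized rate.

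## 1 INTRODUCTION

In many learning and control problems a cost can be measured but not differentiated. When that cost is a sum of terms held by different agents, communication has two roles. It collects the measurements, and it tells each agent where further measurements are worth taking.

The paper *Distributed Zeroth-Order Optimization: Convergence Rates That Match Centralized Counterpart* [DZO] shows that local descent with averaging inherits the rates of centralized gradient-estimation methods. It assumes that the network is *$B$-connected*: the union of the graphs in each successive block of $B$ steps is strongly connected. It closes by asking how convergence rates relate to communication complexity. We answer this question in fixed dimension, and identify the networks on which the optimal centralized rate can be matched.

### 1.1 PROBLEM DEFINITION

Agents $1,\dots,N$, with $N\ge2$, wish to solve

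$$\min_{x\in\mathcal X} f(x):=\sum_{i=1}^N f_i(x).$$

Here $d\ge 2$, the set $\mathcal X\subset\mathbb R^d$ is a convex body with the origin in its interior, and each $f_i:\mathbb R^d\to\mathbb R$ is convex. Let $x^\star$ be a minimizer and $f^\star=f(x^\star)$.

A *network* is an arbitrary deterministic sequence of directed edge sets $E(1),E(2),\dots$. In step $t$, each agent queries its own oracle once, computes, and then sends a message along each of its outgoing edges in $E(t)$. Messages arrive at the end of the step. Computation and message length are unrestricted, and shared randomness is allowed. After step $T$, agent $i$ outputs $\hat x_i\in\mathcal X$.

For $j\ne i$, let $\lambda_{ji}(t)$ be the largest $t_1$ for which some path from $j$ to $i$ has successive edges in $E(t_1),\dots,E(t_m)$ with $t_1<\dots<t_m\le t$. Set $\lambda_{ji}(t)=0$ if there is no such path, and $\lambda_{ii}(t)=t$. Only the first $\lambda_{ji}(t)$ queries of $j$ can influence $i$ by the end of step $t$.

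### 1.2 FUNCTION CLASSES

As in [DZO], the class $\mathcal F$ consists of the $L_f$-Lipschitz convex functions on $\mathcal X$, optionally required to be $s_f$-smooth, $\mu_f$-strongly convex, or both. We exclude degenerate parameters.

**Assumption 1** *For some $\beta>0$, the class $\mathcal F$ contains every $g$ with $\frac\beta2I\preceq\nabla^2g\preceq\frac{3\beta}2I$ and $\|\nabla g(0)\|\le\beta$.*

This is automatic without strong convexity. Otherwise it holds when $s_f/\mu_f$ and $L_f/\mu_f$ are large enough.

Constants $c,C$ may depend on $d$, $N$, $\mathcal X$, the class, the noise level and the parameter $A$ below. They never depend on $T$ or on the network. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide factors $C\ln^CT$. We take $T\ge C$ throughout.

### 1.3 CONTRIBUTIONS AND RELATED WORK

**Contributions.** We associate a number $\Gamma_i(T)$ with every network and agent, and prove that it is the minimax error up to logarithmic factors (Theorems 1–3). Optimizing over networks gives the trade-off between messages and accuracy in Table 1 (Theorem 4). We then show that $B$-connectivity guarantees the centralized rate for $B$ up to order $T/\ln\ln T$ and no further, and we give a condition that is both necessary and sufficient (Theorem 5).

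Table 1: Minimax error with $M$ messages, up to logarithms, where $\ell=\lfloor M/(N-1)\rfloor$

| Oracle | Classes | Error | Messages needed for the centralized rate |
|---|---|---|---|
| Noisy one-point | all four | $T^{-\frac12\left(1-(\frac d{d+4})^\ell\right)}$ | $(1+o(1))\frac{(N-1)\ln\ln T}{\ln(1+4/d)}$ |
| Noisy two-point | strongly convex | $T^{-\left(1-(\frac d{d+2})^\ell\right)}$ | $(1+o(1))\frac{(N-1)\ln\ln T}{\ln(1+2/d)}$ |
| Exact values, $M$ fixed | all four | $T^{-2\ell/d}$ | n/a |

For comparison, the one-point rates of [DZO] use order $T$ messages. They are $T^{-1/4}$ on the Lipschitz class and $T^{-1/3}$ with either smoothness or strong convexity. A number of messages independent of $T$ already gives a better exponent.

**Related Work.** The centralized one-point rate $\mathrm{poly}(d)/\sqrt T$ is due to Agarwal et al. (2011). See Fokkema et al. (2024) and Rajaraman & Han (2026) for its dependence on $d$. Distributed one-point methods mostly use the slower estimator of Flaxman et al. (2005); a recent example is Yang et al. (2026). On a well-connected network one can instead simulate a centralized method, but this does not reveal what a sparse network permits.

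Tsitsiklis & Luo (1987) study bit complexity when agents know their functions. The round lower bounds of Arjevani & Shamir (2015), Scaman et al. (2017) and Kluger et al. (2026) use restricted classes of algorithms, high dimension and specially chosen networks. Woodworth et al. (2018) allow any dependency graph, for a common objective in high dimension.

The closest work is Duchi et al. (2018), where one function is queried in a few non-adaptive batches. Exponents of the form in the first two rows of Table 1, and a threshold of order $d\ln\ln T$, already appear there. Their lower bounds rest on non-adaptivity, so they do not apply to our agents, who adapt after every query. To our knowledge, no earlier result determines the minimax rate of an arbitrary network with private costs.

Our algorithm combines Moreau envelopes with the square-root nets of Dudley (1974) and Bronshtein & Ivanov (1975). The proof of Theorem 4 uses the information levels that Varghese & Lynch (1996) introduced for the coordinated attack problem.

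## 2 THE ALGORITHM AND ITS CONVERGENCE RATES

### 2.1 DISTRIBUTED ZEROTH-ORDER ORACLES

Fix $\sigma>0$. We index oracles by an exponent $p$. The noise is drawn afresh for each query.

**Definition 1**

- *One-point ($p=2$): a query $x$ returns $f_i(x)$ plus centered $\sigma$-subgaussian noise.*
- *Two-point ($p=1$): a query $(x,x')$ returns $F_i(x;\xi)$ and $F_i(x';\xi)$. Here $\mathbb EF_i=f_i$, and the centered difference of the two values is $\sigma\|x-x'\|$-subgaussian. For this oracle, $\mathcal F$ is one of the strongly convex classes.*
- *Exact ($p=0$): a query $x$ returns $f_i(x)$.*

Our algorithm queries only in $\mathcal X$, while the lower bound permits queries in any fixed bounded set. For a given network, the minimax error at agent $i$ is

$$\mathcal E_i(T)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_N\in\mathcal F,\ \text{noise}}\ \mathbb Ef(\hat x_i)-f^\star .$$

The infimum includes algorithms that know the whole network in advance.

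### 2.2 THE ALGORITHM

For the upper bound, rescale so that each $f_i$ has oscillation at most $1$ on $\mathcal X$. For $s>0$ let

$$\mathcal K_s=\{x\in\mathcal X:f(x)\le f^\star+s\}.$$

Let $\mathcal C_s$ be the John ellipsoid of $\mathcal K_s$, shrunk by a factor $2$ about its center. Recall that a convex body lies in the $d$-fold dilation of its John ellipsoid.

**Definition 2** *An $s$-model of $f_i$ is a closed convex function $u$, equal to $+\infty$ outside $\mathcal X$, such that for some constant $b$,*

$$u\ge f_i+b\ \text{ on }\mathcal X,\qquad u\le f_i+b+2s\ \text{ on }\mathcal C_s .$$

The zero function on $\mathcal X$ is a $1$-model of every $f_i$. Agents exchange models and improve their own by the following procedure. Put $\nu=4N+2$.

**Procedure** REFINE$(\varepsilon,\delta)$ at agent $i$

**Require:** $\varepsilon$-models $u_1,\dots,u_N$ and $\delta\le\varepsilon\le1$. Write $\gamma=\delta/\varepsilon$.

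1. Let $U=\sum_ju_j$ and $S=\{U\le\min U+(2N+1)\varepsilon\}$. Pass to affine coordinates in which the John ellipsoid of $S$ is the unit ball $\mathbb B$. Write $|\cdot|$ for the Euclidean norm in these coordinates.
2. Set $g_l=\frac12(u_i(e_l)-u_i(-e_l))$ for $l=1,\dots,d$. Let $h=(f_i-\langle g,\cdot\rangle)/\varepsilon$ on $\mathcal X$, and $h=+\infty$ elsewhere.
3. Take a cubic grid $\mathcal Y$ of spacing $\sqrt{\gamma/d}$ whose convex hull contains $(3d^2+7\nu d)\mathbb B$. Use $2^J$ points per axis, where $2^J=\mathcal O(\gamma^{-1/2})$.
4. For each $y\in\mathcal Y$, use the oracle to find $x_y\in\mathcal X$ and $z_y\in\mathbb R$ such that, with one common constant $b$,
$$h(x_y)+\tfrac12|x_y-y|^2\le\min_x\{h(x)+\tfrac12|x-y|^2\}+\tfrac\gamma4,\qquad 0\le z_y-b-h(x_y)\le\tfrac\gamma4. \tag{1}$$
5. Let $\hat h$ be the largest convex function with $\hat h(x_y)\le z_y$ for all $y$.

**Output:** $\varepsilon\hat h+\langle g,\cdot\rangle$.

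Fix $A\ge1$. Let $K=\lceil A\log_2T\rceil$, and call the numbers $1,2^{-1},\dots,2^{-K}$ *scales*.

**Algorithm 1** Model exchange at agent $i$

1. Keep one task for each pair of scales $\delta\le\varepsilon$. Assign the time steps to these tasks cyclically.
2. Start task $(\varepsilon,\delta)$ once models of all *other* agents are available at every scale that is at least $\varepsilon$.
3. In this task, run REFINE$(2s,s)$ for the scales $1>s\ge\varepsilon$ in decreasing order. Then run REFINE$(\varepsilon,s)$ for the scales $\varepsilon>s\ge\delta$.
4. Send all known models along every outgoing edge.

**Output:** a minimizer of $\sum_ju_j$ at the finest scale at which all $N$ models are available.

If an estimation failure makes an instruction undefined, the agent outputs any point of $\mathcal X$.

### 2.3 MAIN RESULTS

Define

$$W(\varepsilon,\delta)=\delta^{-p}\max\{1,\varepsilon/\delta\}^{d/2},\qquad \Phi(\varepsilon,n)=\inf\{\delta>0:W(\varepsilon,\delta)\le n\},$$

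with $\inf\emptyset=\infty$. An agent that knows the other costs to accuracy $\varepsilon$ must examine about $(\varepsilon/\delta)^{d/2}$ locations to describe its own cost to accuracy $\delta$. Each location takes about $\delta^{-p}$ queries. Thus $\Phi$ is the accuracy it can reach with $n$ queries.

The function $\Phi$ is nondecreasing in $\varepsilon$ and nonincreasing in $n$. For $p\ge1$,

$$\Phi(\varepsilon,n)=\max\{n^{-1/p},\ \varepsilon^\theta n^{-(1-\theta)/p}\},\qquad\theta:=\frac d{d+2p}. \tag{2}$$

Given a network and a speed $w>0$, set $\delta^w_i(0)=1$ and

$$\begin{aligned}
\varepsilon^w_i(t)&=\max_{j\ne i}\ \delta^w_j(\lambda_{ji}(t)),\\
\delta^w_i(t)&=\min\Big\{1,\ \min_{0\le s<t}\Phi\big(\varepsilon^w_i(s),\,w(t-s)\big)\Big\},\\
\Gamma^w_i(t)&=\max\{\varepsilon^w_i(t),\delta^w_i(t)\}.
\end{aligned} \tag{3}$$

All three quantities are nonincreasing in $t$. Write $\Gamma_i=\Gamma^1_i$. Assumption 1 is in force in all the theorems.

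**Theorem 1** *Let $p\in\{0,1,2\}$. There is a speed $w\le1$ with $1/w=\tilde{\mathcal O}(1)$ such that, on every network and at every agent, Algorithm 1 satisfies*
$$\mathbb Ef(\hat x_i)-f^\star\le C\big(\Gamma_i^w(T)+T^{-A}\big).$$

**Theorem 2** *Let $p\in\{0,1,2\}$ and $w=C\ln^{d+3}T$ with $C$ large enough. On every network and at every agent with $\Gamma_i^w(T)\ge T^{-A}$,*
$$\mathcal E_i(T)\ge c\,\Gamma_i^w(T)/\ln^2T .$$

With noise, a logarithmic change of speed has only a logarithmic effect, however long the recursion runs. This gives the main result.

**Theorem 3** *Let $p\in\{1,2\}$. Uniformly over all networks and all agents,*
$$\mathcal E_i(T)=\tilde\Theta\big(\Gamma_i(T)\big).$$

In particular, the four classes have the same one-point rate on every network. For the complete graph at every step, (3) gives the centralized rate $\tilde\Theta(T^{-1/p})$.

The case $p=1$ also holds for stochastic subgradients with subgaussian noise. Indeed, take a subgradient at a uniform point of the segment $[x',x]$. Its inner product with $x-x'$ is a difference estimate of the kind the algorithm uses. Appendix C covers the lower bound.

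## 3 THE COMMUNICATION NEEDED TO MATCH CENTRALIZED RATES

### 3.1 MESSAGES AND ROUNDS

Each edge of each $E(t)$ counts as one message. A *round* is a step with $E(t)\neq\emptyset$. Let

$$a_\ell=\frac{1-\theta^\ell}p\quad(p\ge1),\qquad a_\ell=\frac{2\ell}d\quad(p=0).$$

**Theorem 4** *The minimum of $\mathcal E_i(T)$ over networks with at most $M$ messages is*
$$\tilde\Theta\big(T^{-a_{\lfloor M/(N-1)\rfloor}}\big).$$
*This rate is attained by passing a token around a ring. Over networks with at most $R$ rounds, the minimum is $\tilde\Theta(T^{-a_R})$. For $p\ge1$ these estimates are uniform in $M$ and $R$. For $p=0$ they hold for each fixed $M$ and $R$.*

For $p\ge1$, the error is therefore $\tilde{\mathcal O}(T^{-1/p})$ exactly when $\theta^{\lfloor M/(N-1)\rfloor}\ln T=\mathcal O(\ln\ln T)$. This gives the last column of Table 1.

### 3.2 CONNECTIVITY

Let $\lambda(t)=\min_{i,j}\lambda_{ji}(t)$.

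**Theorem 5** *Let $p\in\{1,2\}$.*

*(i) If $B\le cT/\ln\ln T$, then $\mathcal E_i(T)=\tilde{\mathcal O}(T^{-1/p})$ for all $i$ on every $B$-connected network. If $B\ge CT/\ln\ln T$, then some $B$-connected network has $\mathcal E_i(T)\ge T^{-1/p}e^{c\sqrt{\ln T}}$ for all $i$.*

*(ii) On a fixed infinite network, $\max_i\mathcal E_i(T)=T^{-1/p+o(1)}$ if and only if $\lambda(T)=T^{1-o(1)}$.*

## 4 EXAMPLES

Take the one-point oracle with $d=4$ and $N=5$, and space the communication steps evenly. Recursion (3) gives the following minimax errors, up to logarithms.

- If four agents report to a server at every step and never hear back, the server's error is $T^{-1/4}$, although it sees all the data.
- If the server gathers, broadcasts and gathers again, using twelve messages, its error is $T^{-3/8}$.
- If twelve messages travel around a ring, the last recipient has error $T^{-7/16}$. No schedule of twelve messages has a better exponent.

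## 5 CONCLUSIONS

Recursion (3) gives the optimal rate of every time-varying network, and with it the number of messages needed to match the centralized rate. The result concerns the dependence on $T$ and on the network. Its constants and logarithmic factors can be exponential in $d$ or worse, and we have not optimized them in $N$. Limits on message length, and the noisy two-point oracle without strong convexity, remain open.

## A KEY LEMMAS

The first lemma nests the interval search of Agarwal et al. (2011).

**Lemma 1** *Let $\varphi$ be continuous and convex on a compact convex set in $\mathbb R^d$, with oscillation at most $V$. From $\mathcal O(\ln^d(V/\eta))$ evaluations with error at most $\eta\le10^{-d}V$, one can find a $2\cdot10^d\eta$-minimizer.*

*Proof.* First let the domain be $[0,1]$, and put $\alpha=\eta/V\le1/10$. By convexity, restricting to $[\alpha,1-\alpha]$ raises the minimum by at most $\eta$, and $\varphi$ is $V/\alpha$-Lipschitz there.

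Evaluate at the quartiles $x_1<x_2<x_3$ of the current interval. If the estimate at $x_1$ or $x_3$ exceeds the one at $x_2$ by more than $2\eta$, discard the corresponding outer quarter, which contains no minimizer. Otherwise $\varphi(x_1),\varphi(x_3)\le\varphi(x_2)+4\eta$. Convexity then gives $\varphi\ge\varphi(x_2)-8\eta$ on the interval, and we return $x_2$. We also return $x_2$ once the length is at most $\alpha^2$. After $\mathcal O(\ln(V/\eta))$ evaluations we have a $9\eta$-minimizer, whose estimate is within $10\eta$ of the minimum.

In dimension $k$, apply this search to the convex function $t\mapsto\min\{\varphi(x):x_1=t\}$, evaluated recursively. By induction we obtain a point whose estimate is within $\eta$ of its value and within $10^k\eta$ of the minimum. □

The next three lemmas use the notation and coordinates of REFINE. By convexity,

$$x^\star+\tfrac s{s'}(\mathcal K_{s'}-x^\star)\subseteq\mathcal K_s\qquad(0<s\le s'). \tag{4}$$

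**Lemma 2** *(i) Every minimizer of $U$ lies in $\mathcal K_{(2N+1)\varepsilon}$. Moreover $\mathbb B\subseteq\mathcal K_{\nu\varepsilon}$ and $\mathcal K_\varepsilon\subseteq3d^2\mathbb B$.*

*(ii) If $x\in\mathcal C_\delta$ and $r=\gamma/(2\nu d)$, then $x+r\mathbb B\subseteq\mathcal K_\delta$.*

*(iii) There is an affine function $\psi$ with slope $v$, where $|v|\le\nu\sqrt d$, such that $\psi\le h$ everywhere and $h\le\psi+\gamma$ on $\mathcal K_\delta$.*

*Proof.* Adding constants to the models changes neither $S$ nor $g$, so assume that their constants $b$ are zero.

(i) We have $U\ge f$, and $U\le f^\star+(2N+1)\varepsilon$ on $\mathcal C_\varepsilon$. This proves the first claim. It also gives $\mathcal C_\varepsilon\subseteq S$ and

$$f\le U\le f^\star+\nu\varepsilon\quad\text{on }S. \tag{5}$$

Hence $\mathbb B\subseteq S\subseteq\mathcal K_{\nu\varepsilon}$. Since $\mathcal C_\varepsilon\subseteq S\subseteq d\mathbb B$, its center has norm at most $d$ and its semi-axes are at most $d$. The set $\mathcal K_\varepsilon$ lies in the $2d$-fold dilation of $\mathcal C_\varepsilon$, and hence in $(d+2d^2)\mathbb B$.

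(ii) By (4) and (i), $\mathcal K_\delta$ contains a ball of radius $\gamma/\nu$. All semi-axes of its John ellipsoid are therefore at least $\gamma/(\nu d)=2r$. So this ellipsoid contains $\mathcal C_\delta+r\mathbb B$.

(iii) Choose $q_j\in\partial f_j(x^\star)$ with $\langle\sum_jq_j,x-x^\star\rangle\ge0$ on $\mathcal X$. The functions

$$D_j(x)=f_j(x)-f_j(x^\star)-\langle q_j,x-x^\star\rangle$$

are nonnegative, and their sum is at most $f-f^\star$ on $\mathcal X$. Thus $0\le D_i\le s$ on $\mathcal K_s$. Let $\psi$ be the affine function equal to $h-D_i/\varepsilon$ on $\mathcal X$. It satisfies both inequalities, and its slope is $v=(q_i-g)/\varepsilon$.

On $\mathbb B$, both $D_i$ and $u_i-f_i$ lie in $[0,\nu\varepsilon]$ by (5). So each coordinate of $g-q_i$ has absolute value at most $\nu\varepsilon$. □

**Lemma 3** *If (1) holds, the output of REFINE is a $\delta$-model of $f_i$.*

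*Proof.* Take $b=0$ in (1). Since $h$ is convex and $h(x_y)\le z_y$, we have $\hat h\ge h\ge\psi$. It suffices to prove that $\hat h\le\psi+2\gamma$ on $\mathcal C_\delta$.

Write $\mathsf M_\varphi(y)=\min_x\{\varphi(x)+\frac12|x-y|^2\}$. For convex $\varphi$, this envelope is convex and $\mathsf M_\varphi-\frac12|\cdot|^2$ is concave. By (1), $\mathsf M_{\hat h}\le\mathsf M_h+\gamma/2$ on $\mathcal Y$. If $y=\sum_l\alpha_ly_l$ is a convex combination of the vertices of a grid cell, then

$$\mathsf M_{\hat h}(y)\le\sum_l\alpha_l\mathsf M_h(y_l)+\frac\gamma2\le\mathsf M_h(y)+\frac12\sum_l\alpha_l|y_l-y|^2+\frac\gamma2\le\mathsf M_h(y)+\gamma. \tag{6}$$

Suppose that $\hat h(x)>\psi(x)+2\gamma$ for some $x\in\mathcal C_\delta$. Since $\hat h$ is closed and convex, it has an affine minorant $\phi$ with $\phi(x)>\psi(x)+2\gamma$. Write its slope as $v+q$, and put $H=6\nu d=3\gamma/r$.

*Case $|q|\le H$.* Let $y=x+v+q$, which lies in the convex hull of the grid by Lemma 2. Then

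$$\mathsf M_{\hat h}(y)\ge\mathsf M_\phi(y)=\phi(x)+\tfrac12|v+q|^2,\qquad \mathsf M_h(y)\le\psi(x)+\gamma+\tfrac12|v+q|^2 .$$

This contradicts (6).

*Case $|q|>H$.* The convex combination $\psi+(H/|q|)(\phi-\psi)$ is also a minorant of $\hat h$. Its slope is $v+q'$ with $|q'|=H$, and its value at $x$ is at least $\psi(x)$. For $y=x+v+q'$ we obtain

$$\mathsf M_{\hat h}(y)\ge\psi(x)+\tfrac12|v+q'|^2 .$$

The point $x'=x+rq'/H$ lies in $\mathcal K_\delta$, so

$$\mathsf M_h(y)\le\psi(x')+\gamma+\tfrac12|x'-y|^2=\psi(x)+\tfrac12|v+q'|^2+\gamma-Hr+\tfrac12r^2 .$$

The envelopes differ by at least $2\gamma-r^2/2>\gamma$, again contradicting (6). □

Below, each empirical mean uses enough samples to miss its stated accuracy with conditional probability at most $T^{-A-1}$.

**Lemma 4** *If no empirical mean fails, then (1) is achieved with $\tilde{\mathcal O}(W(\varepsilon,\delta))$ queries, for all scales $\delta\le\varepsilon$.*

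*Proof.* For each of the $\mathcal O(\gamma^{-d/2})$ grid points we need a $\delta/4$-minimizer of

$$\varphi_y=\varepsilon\big(h+\tfrac12|\cdot-y|^2\big),$$

which is $f_i$ plus a known convex quadratic. We also need the values $f_i(x_y)$ within $\delta/8$, up to a common constant.

Since $\mathcal X=\mathcal K_N$, Lemma 2 and (4) show that $\mathcal X$ has radius $\mathcal O(1/\varepsilon)$. Also $|g|=\mathcal O(1)$ by (5). So $\varphi_y$ has oscillation $\mathcal O(1/\varepsilon)$, and Lemma 1 uses $\tilde{\mathcal O}(1)$ evaluations. For $p\in\{0,2\}$, an evaluation with error $c\delta$ costs $\tilde{\mathcal O}(\delta^{-p})$ queries. This proves these two cases.

Let $p=1$. We minimize in stages, in the spirit of Hazan & Kale (2011) and [DZO]. If $\bar x$ is a $\Delta$-minimizer of $\varphi_y$, then the exact minimizer lies within $\sqrt{2\Delta/\mu_f}$ of $\bar x$ in the original norm. On the intersection of this ball with $\mathcal X$, differences from $\varphi_y(\bar x)$ can be estimated within $c\Delta$ using $\tilde{\mathcal O}(1+1/\Delta)$ queries. Lemma 1 then halves $\Delta$. Finding $x_y$ therefore costs $\tilde{\mathcal O}(1/\delta)$ queries.

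It remains to estimate the values. Strong convexity of $\varphi_y/\varepsilon$ and nonexpansiveness of the proximal map give

$$|x_y-x_{y'}|\le|y-y'|+\sqrt{2\gamma}.$$

The set $\mathcal K_{\nu\varepsilon}$ contains $\mathbb B$ and has diameter $\mathcal O(\sqrt\varepsilon)$ in the original norm. Hence $\|x_y-x_{y'}\|\le C\sqrt\varepsilon\,|x_y-x_{y'}|$.

Index the grid by $\{0,\dots,2^J-1\}^d$. Join each index in $2^l\mathbb Z^d\setminus2^{l+1}\mathbb Z^d$ to the index obtained by rounding its coordinates down to multiples of $2^{l+1}$. This gives a tree of depth at most $J$, with at most $2^{(J-l)d}$ edges of type $l$. Along such an edge, $\|x_y-x_{y'}\|\le C2^l\sqrt\delta$.

Estimate each edge difference within $\delta/(8J)$, and add the estimates along paths from the root. Because $d\ge2$, the cost is

$$\tilde{\mathcal O}\Big(\sum_{l<J}2^{(J-l)d}\,4^l/\delta\Big)=\tilde{\mathcal O}(\gamma^{-d/2}/\delta).\qquad\square$$

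## B PROOF OF THEOREM 1

At most $NT$ empirical means are formed, so all are accurate except with probability $NT^{-A}$. Since the error is always at most $N$, we may work on this event.

Task $(\varepsilon,\delta)$ makes at most $K$ calls to REFINE, and each costs $\tilde{\mathcal O}(W(\varepsilon,\delta))$ queries. There are at most $(K+1)^2$ tasks. So the task finishes within $\Lambda W(\varepsilon,\delta)$ steps of its start, for some $1\le\Lambda=\tilde{\mathcal O}(1)$. Set $w=2^{-d/2}/\Lambda$.

We claim that, before sending in step $t$, agent $i$ has models of $f_i$ at all scales that are at least $\delta_i^w(t)$. We use induction on $t$. The claim is trivial if $\delta_i^w(t)=1$. Otherwise there is $s<t$ with

$$W(\varepsilon_i^w(s),\delta_i^w(t))\le w(t-s).$$

Round these two arguments up to scales $\bar\varepsilon$ and $\bar\delta$. By induction and forwarding, at the end of step $s$ agent $i$ has models of all other agents at every scale that is at least $\bar\varepsilon$. So task $(\max\{\bar\varepsilon,\bar\delta\},\bar\delta)$ has started.

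Either $\bar\varepsilon\le2\varepsilon_i^w(s)$, or $\bar\varepsilon$ is the finest scale and $\bar\varepsilon\le\bar\delta$. In both cases the task takes at most

$$\Lambda2^{d/2}W(\varepsilon_i^w(s),\delta_i^w(t))\le t-s$$

steps. This proves the claim.

After step $T$, agent $i$ thus holds all $N$ models at a scale that is at most $2\Gamma_i^w(T)+T^{-A}$. Lemma 2(i) completes the proof. □

## C PROOFS OF THEOREMS 2 AND 3

**The hard instance.** One distribution over costs serves for all networks. We take $\beta=\sigma=1$, since other values only change constants.

Let $r_k=2^{-k}$ and $\mathcal U_k=r_k\mathbb Z^d\cap[-1,1]^d$ for $1\le k\le K$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Let the vectors $\omega_{jku}$ be independent and uniform on the unit ball, and set

$$f_j(x)=\frac12\|x\|^2-\kappa\sum_{k=1}^K\sum_{u\in\mathcal U_k}r_k\langle\omega_{jku},x-u\rangle\,\chi\Big(\frac{x-u}{r_k}\Big),\qquad\kappa=\frac cK .$$

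A summand at level $k$ has value $\mathcal O(r_k^2)$, gradient $\mathcal O(r_k)$ and Hessian $\mathcal O(1)$. Each point lies in the supports of at most $4^d$ summands per level. For small $c$ we therefore have $\frac12I\preceq\nabla^2f_j\preceq\frac32I$ and $\|\nabla f_j(0)\|\le C\kappa$. It follows that $f_j\in\mathcal F$, that $x^\star$ is interior to $\mathcal X\cap[-1,1]^d$, and that

$$f(x)-f^\star\ge\tfrac14\|x-x^\star\|^2. \tag{7}$$

For $p=2$ the noise is standard Gaussian. For $p=1$ take $F_j(x;\xi)=f_j(x)+\xi_0+\langle\xi_1,x\rangle$, where $(\xi_0,\xi_1)$ is standard Gaussian in $\mathbb R^{1+d}$.

Call a query *$k$-close* if one of its points is within $3r_k$ of $x^\star$ in the norm $\|\cdot\|_\infty$. Let $n_{jk}(t)$ count the $k$-close queries of agent $j$ up to step $t$. Put $m_k=r_k^{-2p}/K$.

The next lemma shows that no agent can locate $x^\star$ while it lacks enough nearby measurements from some agent $j$.

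**Lemma 5** *Let agent $i$ compute a point $Z$ at the end of step $s$. For every agent $j$, every $k\le K$ and every $\zeta\ge2^{-K}$,*

$$\mathbb P\big(\|Z-x^\star\|_\infty\le\zeta\kappa r_k,\ \ n_{jk}(\lambda_{ji}(s))<m_k\big)\le C\zeta^d .$$

*Proof.* We may assume $\zeta\le1$. Replace all answers of $j$'s oracle after step $\lambda=\lambda_{ji}(s)$ by zero. This changes neither $Z$ nor the first $\lambda$ queries of $j$.

For $u\in\mathcal U_k$, say that a query *touches* $u$ if one of its points lies in $u+(-2r_k,2r_k)^d$. Let $G_u$ be the event that:

- $\|Z-x^\star\|_\infty\le\zeta\kappa r_k$;
- $\|x^\star-u\|_\infty\le r_k$;
- fewer than $m_k$ of the first $\lambda$ queries of $j$ touch $u$.

The event in the lemma is contained in $\bigcup_uG_u$.

*Resampling.* Fix $u$ and write $\omega=\omega_{jku}$. Let $\mathbb Q_u$ be the law of the experiment in which the oracle uses an independent copy $\omega'$ in place of $\omega$, while $x^\star$ is still defined through $\omega$. Let $\tilde f$ be $f$ with this one summand deleted. Under $\mathbb Q_u$, the pair $(Z,\tilde f)$ is independent of $\omega$, and $Z$ has the same law as under $\mathbb P$.

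On $G_u$, the equation $\nabla f(x^\star)=0$ reads $\nabla\tilde f(x^\star)=\kappa r_k\omega$. Since $\nabla\tilde f$ is $\frac32N$-Lipschitz, $G_u$ implies

$$\Big\|\omega-\frac{\nabla\tilde f(Z)}{\kappa r_k}\Big\|\le C\zeta,\qquad\|Z-u\|_\infty\le2r_k .$$

By independence and the uniform law of $\omega$,

$$\sum_u\mathbb Q_u(G_u)\le C\zeta^d\sum_u\mathbb P(\|Z-u\|_\infty\le2r_k)\le 5^dC\zeta^d. \tag{8}$$

*Change of measure.* We claim that

$$\mathbb P(G_u)\le C\,\mathbb Q_u(G_u)^{1-1/K}. \tag{9}$$

The two oracles differ only on queries of $j$ that touch $u$. If $p=0$, then $m_k\le1$, so $G_u$ allows no such query and $\mathbb P(G_u)=\mathbb Q_u(G_u)$.

Let $p\ge1$. Condition on all the parameters, including $\omega'$, and on the algorithm's randomness. The difference $D$ between the two versions of $f_j$ has size $\mathcal O(r_k^2)$ and Lipschitz constant $\mathcal O(r_k)$.

For a touching query, passing from one oracle to the other amounts to a predictable shift of the Gaussian noise, of squared norm at most $Cr_k^{2p}$. For $p=2$ the shift is $D(x)$. For $p=1$ it is the coefficient vector of the affine function of least slope that agrees with $D$ at the two query points. This vector has norm $\mathcal O(r_k)$ because queries are bounded. For a stochastic gradient query, use the tangent plane of $D$ instead.

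Let $L$ be the likelihood ratio obtained by applying these shifts to the first $\lceil m_k\rceil-1$ touching queries only. No further touching query occurs on $G_u$, so $\mathbb P(G_u)=\mathbb E_{\mathbb Q_u}[L\mathbf 1_{G_u}]$. Applying the Gaussian moment generating function one query at a time gives

$$\mathbb E_{\mathbb Q_u}L^K\le\exp\big(CK^2m_kr_k^{2p}\big)=e^{CK}.$$

Hölder's inequality now yields (9).

*Summation.* By (9) and a second use of Hölder's inequality,

$$\sum_u\mathbb P(G_u)\le C|\mathcal U_k|^{1/K}\Big(\sum_u\mathbb Q_u(G_u)\Big)^{1-1/K}.$$

Both $|\mathcal U_k|^{1/K}$ and $\zeta^{-d/K}$ are bounded by constants. So (8) proves the lemma. □

**Proof of Theorem 2.** We omit the superscript $w$. Call a triple $(j,k,t)$ *hidden* if $r_k^2<\delta_j(t)$. This property is deterministic. By (3), a hidden triple satisfies

$$W(\varepsilon_j(s),r_k^2)>w(t-s)\qquad\text{for all }s<t. \tag{10}$$

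Let $H_s$ be the event that $n_{jk}(t)<m_k$ for every hidden triple with $t\le s$. We show that $\mathbb P(H_T)\ge3/4$.

Fix $j,k,s$ and put $\varepsilon=\varepsilon_j(s)$. Let $I_{jks}$ be the indicator that $H_s$ holds and that query $s+1$ of agent $j$ is $k$-close. We claim that

$$\mathbb EI_{jks}\le CK^d\min\{1,r_k^2/\varepsilon\}^{d/2}=\frac{CK^dr_k^{-2p}}{W(\varepsilon,r_k^2)}. \tag{11}$$

This is trivial if $\varepsilon\le r_k^2$. Otherwise choose $j'$ with $\delta_{j'}(\lambda_{j'j}(s))=\varepsilon$, and choose $k'\le k$ with $\varepsilon/4\le r_{k'}^2<\varepsilon$. The triple $(j',k',\lambda_{j'j}(s))$ is hidden, so its count is below $m_{k'}$ on $H_s$. Apply Lemma 5 to each point of the query, with agent $j'$, level $k'$ and $\zeta=3r_k/(\kappa r_{k'})$. This gives (11).

Let $t_{jk}$ be the last $t\le T$ for which $(j,k,t)$ is hidden. It exists because $(j,k,0)$ is hidden. If $H_T$ fails, take a violating triple $(j,k,t)$ with $t$ minimal. Then $H_s$ holds for all $s<t$, and hence $\sum_{s<t_{jk}}I_{jks}\ge m_k$. Markov's inequality, (10) and (11) give

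$$\mathbb P(H_T^c)\le\sum_{j,k}\frac1{m_k}\sum_{s<t_{jk}}\frac{CK^dr_k^{-2p}}{w(t_{jk}-s)}\le\frac{CK^{d+3}}w\le\frac14 .$$

Finally, choose $j$ with $\delta_j(\lambda_{ji}(T))=\Gamma_i^w(T)$. Since this number is at least $T^{-A}$, some $k\le K$ satisfies $\Gamma_i^w(T)/4\le r_k^2<\Gamma_i^w(T)$. The triple $(j,k,\lambda_{ji}(T))$ is hidden.

Apply Lemma 5 to $Z=\hat x_i$, with a constant $\zeta$ small enough that $C\zeta^d\le1/4$. With probability at least $1/2$ we have $\|\hat x_i-x^\star\|_\infty>\zeta\kappa r_k$. By (7), the expected error is at least $c\,\Gamma_i^w(T)/K^2$. □

**Proof of Theorem 3.** Let $w\le w'$ and $\rho=(w'/w)^{1/p}$. By (2), $\Phi(\rho\varepsilon,wn)=\rho\,\Phi(\varepsilon,w'n)$. Induction in (3) then gives

$$\Gamma_i^{w'}\le\Gamma_i^w\le\rho\,\Gamma_i^{w'}.$$

Also $\Gamma_i^w(T)\ge\min\{1,(wT)^{-1/p}\}\ge T^{-2}$ for the speeds in Theorems 1 and 2. Apply both theorems with $A=2$. □

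## D PROOFS OF THEOREMS 4 AND 5

The exponents are increasing, with $a_0=0$ and

$$\Phi(n^{-a_\ell},n)=n^{-a_{\ell+1}}\qquad(n\ge1). \tag{12}$$

Write $\bar\Gamma^w=\max_i\Gamma^w_i$. Directly from (3),

$$\bar\Gamma^w(t)\le\Phi\big(\bar\Gamma^w(s),\,w(\lambda(t)-s)\big)\qquad(s<\lambda(t)). \tag{13}$$

**Proof of Theorem 4.** We use Theorems 1 and 2 with $A=2$ if $p\ge1$. If $p=0$, we take $A$ to be the claimed exponent plus $1$.

*Lower bounds.* Define the information level $\ell_i(t)$ to be $0$ if $\lambda_{ji}(t)=0$ for some $j\ne i$. Otherwise let

$$\ell_i(t)=1+\min_{j\ne i}\ell_j(\lambda_{ji}(t)-1).$$

Levels are nondecreasing in time. We claim that, for $w\ge1$ and $t\le T$,

$$\varepsilon_i^w(t)\ge(wT)^{-a_{\ell_i(t)}}. \tag{14}$$

At level $0$ both sides equal $1$. At level $\ell\ge1$, some $j\ne i$ has $\ell_j(s)\le\ell-1$ for all $s<\lambda_{ji}(t)$. Induction, (3) and (12) give $\delta_j^w(\lambda_{ji}(t))\ge(wT)^{-a_\ell}$, which proves (14).

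Let $t_\ell$ be the first time at which some agent has level at least $\ell$, with $t_0=0$. For that agent $i$ and each $j\ne i$, the definition gives

$$t_{\ell-1}<\lambda_{ji}(t_\ell)\le t_\ell .$$

Agent $j$ sends a message at step $\lambda_{ji}(t_\ell)$. Each new level therefore needs a new round and at least $N-1$ new messages. Both lower bounds follow from (14) and Theorem 2.

*Upper bounds.* Let $\ell$ be $\lfloor M/(N-1)\rfloor$ or $R$, and assume $\ell\ge1$. For $p\ge1$ we may also assume $\ell\le\ln T$, because $T^{-a_{\lfloor\ln T\rfloor}}=\mathcal O(T^{-1/p})$. Let $w$ be the speed in Theorem 1.

For rounds, use the complete graph every $n=\lfloor T/\ell\rfloor$ steps. Then (12) and (13) give $\bar\Gamma^w(T)\le(wn)^{-a_\ell}$.

For messages, put $M'=\ell(N-1)$ and $n=\lfloor T/(M'+1)\rfloor$. Label the agents cyclically so that agent $M'+1$ is $i$. At step $mn$, for $1\le m\le M'$, agent $m$ sends to agent $m+1$. Let $D_m=\delta_m^w(mn)$ for $1\le m\le M'+1$, and $D_m=1$ for $m\le0$. By (3),

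$$D_m\le\Phi\Big(\max_{1\le q\le N-1}D_{m-q},\ wn\Big).$$

Induction and (12) give $D_m\le(wn)^{-a_{\lceil m/(N-1)\rceil}}$. Hence

$$\Gamma_i^w(T)\le\max_{M'-N+2\le m\le M'+1}D_m\le(wn)^{-a_\ell}=\tilde{\mathcal O}(T^{-a_\ell}).$$

Theorem 1 completes the proof. □

**Proof of Theorem 5.** By Theorem 3, it suffices to work with $w=1$.

(i) Any $NB$ consecutive steps contain $N-1$ full blocks. Each block passes a given piece of information to a new agent until all agents have it. Thus $\lambda(t)\ge t-NB$.

Let $R=\lceil\ln\ln T/\ln(1/\theta)\rceil$ and $n=\lfloor T/(2R)\rfloor$. For small $c$ we have $NB\le n$. Then (12) and (13) give $\bar\Gamma(2rn)\le n^{-a_r}$ for all $r\le R$. Since $\theta^R\le1/\ln T$, we obtain $\bar\Gamma(T)=\tilde{\mathcal O}(T^{-1/p})$.

Conversely, use the complete graph at multiples of $B$ and no edges at other times. There are at most $T/B$ rounds. If $C\ge2\ln(1/\theta)$, then $\theta^{T/B}\ge(\ln T)^{-1/2}$. Theorem 4 gives the stated lower bound.

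(ii) By (2) and (3), $\bar\Gamma(T)\ge\max\{1,\lambda(T)\}^{-1/p}$. This proves necessity.

For sufficiency, let

$$a=\liminf_{t\to\infty}\frac{\ln(1/\bar\Gamma(t))}{\ln t}\in[0,1/p].$$

Apply (13) with $s=\lfloor\lambda(t)/2\rfloor=t^{1-o(1)}$. By (2), we obtain $a\ge\theta a+(1-\theta)/p$. Since $\theta<1$, this forces $a=1/p$. □
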